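# How long can $G$-recursion stay right? Test horizons for long-term treatment strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $G$-recursion when treatment continues indefinitely and confounding is due to a time-homogeneous hidden state with $n$ values. We ask for how many stages the method can be exactly right before it first goes wrong. Its usual justification is settled early: if simple stability holds for $n^2$ stages it holds for ever, and this order is sharp. Correctness of the computed consequences is also settled after a finite number of stages, depending only on the sizes of the state spaces. For static strategies, however, that number outgrows every computable function of $n$, and correctness at all horizons is undecidable. This is so even when treatment has no effect and the observations are fair coin tosses. Undecidability persists for strategies with any fixed amount of memory. It disappears when all dynamic strategies are considered together, and a sufficient number of stages can then be computed.

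**Keywords and phrases:** Causal inference, dynamic treatment strategy, $G$-computation, hidden Markov model, stability, undecidability.

## 1 Introduction

Treatment of a chronic condition has no natural last stage. A patient on anticoagulants is tested and has the dose reviewed, and much the same thing happens at the next visit. The doctor may act on information that is never recorded. A statistician who uses the records to assess a new strategy would like her method to work after ten visits, and also after a thousand.

The standard method is the $G$-computation of Robins (1986). Dawid and Didelez (2010), henceforth DD, derive it as a backward recursion and justify it by *simple stability*, a relation between the observational and interventional regimes. They show that stability is not necessary and give weaker sufficient conditions. Their number of stages is fixed. Here we let it grow while the underlying mechanism stays the same, and ask: if $G$-recursion is right at the first $N$ horizons, how large must $N$ be before it has to be right at all of them?

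We call such an $N$ a *test horizon*. For binary observations and actions, and $n$ hidden states, our answers are as follows.

| Property | Strategies | Least test horizon | Deciding the property for all horizons |
|---|---|---|---|
| Stability | "always treat", or all | of order $n^2$ | polynomial time |
| Correct consequences | "always treat", all static, or all with a fixed memory | finite, but outgrows every computable function | undecidable |
| Correct consequences | all | computably bounded | decidable |

The second line shows that no algorithmically verifiable condition can close the gap between stability and correctness. The third shows that this obstruction disappears when we require correctness for every strategy, as we would when searching for an optimal one.

### 1.1 Earlier work

Most results on the correctness of $G$-computation concern a fixed graph and all distributions compatible with it (Pearl and Robins, 1995; Dawid and Didelez, 2008; Jung, Park and Lee, 2024). So does the general identification theory for dynamic strategies (Tian, 2008; Shpitser and Sherman, 2018). Dawid and Constantinou (2014) treat stability without graphs. We consider individual models, so numerical cancellation is allowed, and we consider all horizons at once.

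Our setting is essentially that of Tennenholtz, Mannor and Shalit (2020). They study importance weighting by the observed treatment probabilities, which in the population is $G$-computation. They justify it by a form of stability and ask whether a weaker assumption would do. Our results mark the limits of any answer.

Undecidability is familiar for *inequalities* about controlled hidden Markov processes (Paz, 1971; Madani, Hanks and Condon, 2003). Equalities between moments can also be undecidable for probabilistic programs that test unbounded variables (Müllner, Moosbrugger and Kovács, 2024). By contrast, *equality* of two hidden Markov laws is decidable in polynomial time (Schützenberger, 1961; Tzeng, 1992). Our stability bounds adapt that classical argument. The main results concern a different equality, between a hidden Markov law and its $G$-computation counterpart, which we have not found studied.

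### 1.2 Overview

Section 2 sets out the model, and §3 shows that test horizons exist. Section 4 treats the sufficient conditions of DD. In §§5 and 6 we make $G$-recursion simulate a counter machine, first for static strategies and then for strategies with bounded memory. Section 7 treats unrestricted strategies. Two algebraic lemmas are proved in the Appendix.

## 2 A long-term decision problem

The variables arise in the order $(U_1,L_1),A_1,(U_2,L_2),A_2,\ldots$. The hidden state $U_i$ takes $n$ values. The observation $L_i$ and action $A_i$ take values in fixed finite sets. *Stage $i$* consists of the action $A_i$ and the ensuing observation $L_{i+1}$. At *horizon* $N$ the response is $Y=L_{N+1}$.

**Definition 2.1.** A *homogeneous model* consists of probability tables $\alpha,K,\pi$. In every regime, $(U_1,L_1)$ has distribution $\alpha$, and $(U_{i+1},L_{i+1})$ has distribution $K(\cdot\mid U_i,A_i)$ given all earlier variables. In the observational regime $o$, $A_i$ has distribution $\pi(\cdot\mid U_i)$ given all earlier variables.

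This is DD's extended stability, with a mechanism that does not change over time. The hidden state includes whatever the doctor remembers. We assume throughout:

**Condition 2.1 (Positivity).** $\pi(a\mid u)>0$ for all $a$ and $u$.

A *history* of length $i$ is a sequence $h=(l_1,a_1,\ldots,a_{i-1},l_i)$. We write $hal$ for its extension by $(a,l)$. Under a *strategy* $e$, the next action has a known distribution $e(\cdot\mid h)$, whatever the hidden states. A *static* strategy prescribes a fixed sequence of actions. A model is *binary* if its observations are signs $\pm1$ and its actions are "treat" and "do not treat".

Let $M_{al}$ be the matrix with entries $K(u',l\mid u,a)$, and let $D_a$ be diagonal with entries $\pi(a\mid u)$. Define row vectors by
$$
x_l=y_l=\alpha(\cdot,l),\qquad x_{hal}=x_hD_aM_{al},\qquad y_{hal}=y_hM_{al}. \tag{1}
$$
Then $p(h;o)=x_h\mathbf 1$ and $p(h;e)=w_e(h)\,y_h\mathbf 1$, where $w_e(h)$ is the product of the probabilities that $e$ gives to the actions in $h$. By positivity, $x_h$ and $y_h$ have the same support. We call $h$ *possible* if this is non-empty.

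For possible $h$ put
$$
g(h)=\prod_{j=1}^{i}p(l_j\mid l_1,a_1,\ldots,l_{j-1},a_{j-1};o),
$$
and otherwise put $g(h)=0$. The probabilities $w_e(h)g(h)$ define a process, whose law we call the *$G$-law* of $e$. Applied to any function of $Y$, $G$-recursion returns its expectation under this law (DD, §5.3).

**Definition 2.2.** $G$-recursion is *valid* for $e$ at horizon $N$ if $L_{N+1}$ has the same distribution under the $G$-law of $e$ as under $e$ itself.

## 3 Test horizons

**Definition 3.1.** An integer $H$ is a *test horizon* for a property, over a class of models, if every model in the class that has the property at all horizons $N\le H$ has it at every horizon.

**Theorem 3.1.** *Fix the three state spaces and any collection of strategies. Validity for all strategies in the collection has a finite test horizon.*

*Proof.* Fix one of the finitely many patterns of zeros in $\alpha$ and $K$. This determines the possible histories. For each strategy, horizon and response value, the error of $G$-recursion is then a rational function of the table entries, with a denominator that is positive for all models with this pattern.

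By Hilbert's basis theorem, the ideal generated by all the numerators is generated by finitely many of them. If these vanish, all do. Take the largest horizon they involve, and maximise over patterns. $\square$

The same proof applies to any family of comparisons between probabilities of finite histories under the two laws. It gives no estimate of the horizon.

## 4 Stability

A strategy has *memory $r$* if $e(\cdot\mid h)$ depends only on a summary $m(h)\in\{1,\ldots,r\}$, where $m(hal)$ is a function of $(m(h),a,l)$. Both "always treat" and uniform randomization have memory 1.

### 4.1 Simple stability

Simple stability holds for $e$ at horizon $N$ if $p(l\mid h,a;o)=p(l\mid h,a;e)$ whenever $h$ has length at most $N$ and $p(h,a;e)>0$. It makes the $G$-law and the true law agree up to $L_{N+1}$.

**Theorem 4.1.** *For a strategy with memory $r$, simple stability has test horizon $rn^2$. For all strategies together, it has test horizon $n^2$.*

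*Proof.* The condition at $(h,a)$ is
$$
(x_hD_aM_{al}\mathbf 1)(y_h\mathbf 1)=(x_hD_a\mathbf 1)(y_hM_{al}\mathbf 1)\quad\text{for all }l. \tag{2}
$$
It holds trivially for impossible $h$. Let $\varepsilon_m$ denote a unit vector. Put $z_h=\varepsilon_{m(h)}\otimes x_h\otimes y_h$ if $w_e(h)>0$, and $z_h=0$ otherwise.

By (1), $z_{hal}$ is the image of $z_h$ under a linear map depending only on $(a,l)$. The required instances of (2) say that certain fixed linear functionals vanish at each $z_h$.

Let $V_i$ be the span of the $z_h$ with $h$ of length at most $i$. Then $V_1\ne0$, and if $V_{i+1}=V_i$ the sequence is constant from then on. The ambient dimension is $rn^2$, so $V_{rn^2}$ contains every $z_h$. This proves the first claim. For the second, apply it to uniform randomization, which makes every action possible after every history. $\square$

**Example 4.1.** Fix $d\ge2$. A patient is of hidden type I or II with equal probability, and $L_1$ is a fair sign. Until treatment is first withheld, the types behave as follows at stage $i$.

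- Type I is treated with probability $3/4$ if $i\equiv-1\pmod d$, $1/3$ if $i\equiv0\pmod d$, and $1/2$ otherwise. The observation is fair.
- Type II is treated with probability $1/2$. The observation is $+1$ with probability $3/4$ if $i\equiv-1\pmod{d+1}$, and is otherwise fair.

Once treatment is withheld, all further observations and observational actions are fair. This needs $n=2d+2$ states.

After $i$ treatments, the likelihood ratio that the actions contribute for type I against type II is $3/2$ if $i\equiv-1\pmod d$, and 1 otherwise. The type affects $L_{i+1}$ only if $i\equiv-1\pmod{d+1}$. So stability, whether for "always treat" or for all strategies, first fails at horizon $d(d+1)-1=n(n-2)/4-1$. $\square$

### 4.2 The hybrid condition

DD (§8.2) introduce distributions $p_i$ under which the first $i$ actions are observational and the rest follow $e$. They show that $G$-recursion is valid at horizon $N$ provided that, for each $i\le N$,
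$$
Y\text{ has the same distribution given }(h,a)\text{ under }p_{i-1}\text{ and }p_i \tag{3}
$$
whenever $h$ has length $i$ and $p(h,a;e)>0$. We call (3) the *hybrid condition*. It is the property that their graphical check is designed to establish.

**Theorem 4.2.** *For a strategy with memory $r$, the hybrid condition has test horizon $rn(n+1)$.*

*Proof.* Fix a memory value $m$, an action $a$ and a response value $l$. Let $\phi_t(u)$ be the probability that $L_{i+1+t}=l$, starting from $U_i=u$, memory $m$ and $A_i=a$, and following $e$ afterwards. For $N=i+t$ and $m(h)=m$, condition (3) reads
$$
(x_h\phi_t)(x_hD_a\mathbf 1)=(x_hD_a\phi_t)(x_h\mathbf 1).
$$
Under $e$, the memory and hidden state form a Markov chain with an $rn\times rn$ transition matrix $P$. For $t\ge1$, $\phi_t$ is a fixed linear function of $P^{t-1}$. By the Cayley–Hamilton theorem we need only consider $t\le rn$.

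For each such $t$ the condition is linear in $\varepsilon_{m(h)}\otimes x_h\otimes x_h$. By the previous proof we need only consider $i\le rn^2$. $\square$

For rational tables, both conditions can be decided for all horizons in polynomial time. One builds a basis of the relevant span by extending only those histories that have contributed a new vector.

## 5 Static strategies

We now construct models in which the errors of $G$-recursion cancel for exactly as long as a given computation continues.

### 5.1 Counter machines

A *two-counter machine* $\mathcal C$ is a list of $|\mathcal C|$ instructions. One is "halt". Each of the others has one of two forms:

- *add*: increase counter $j$ by 1 and go to instruction $q'$;
- *test*: if counter $j$ is zero go to $q'$, and otherwise decrease it by 1 and go to $q''$.

The machine starts with empty counters at an instruction other than "halt". We arrange that it empties both counters before halting. Whether it halts is undecidable (Minsky, 1961).

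Consider a *blind execution*, in which signs $b_1,b_2,\ldots$ choose the steps and nothing is tested. It keeps two integers $X_1,X_2$, initially zero, and gives each step a weight $v$. The last column of the table is used in §5.3.

| Instruction | $b$ | New $X_j$ | Go to | Weight $v$ | $W$ |
|---|---|---|---|---|---|
| add | $+$ | $X_j+1$ | $q'$ | $1$ | $R_0$ |
| add | $-$ | $X_j$ | $q'$ | $-1$ | $-R_0$ |
| test | $+$ | $0$ | $q'$ | $1$ | $R_0$ |
| test | $-$ | $X_j-1$ | $q''$ | old $X_j$ | $R_j$ |

Let $J_t$ be the sum of $v_1\cdots v_t$ over all $(b_1,\ldots,b_t)$ that first reach "halt" at step $t$. Lemma A.1 shows that
$$
J_t>0\ \text{ if }\mathcal C\text{ halts at step }t,\qquad J_t=0\ \text{ otherwise}. \tag{4}
$$

### 5.2 Three moves

Fix a rational $\eta\in(0,1)$. The hidden state will consist of a fresh fair sign $Z_i$ and the doctor's *notes*, which take finitely many values. We let $L_1$ be fair and set $L_{i+1}=Z_i$. The observations are thus independent fair signs in every regime, but the doctor knows the next one in advance.

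The *public* part of the notes is determined by the observed history. The *private* part consists of a few random signs, one of which is called $\tau$. Write $\beta$ for the conditional distribution of the private notes given the observed history, under $o$. The doctor has three moves.

- **Toss** (one stage). Treat with probability $1/2$.
- **Tilt by $\Delta$** (one stage), where $\Delta\in\{-1,0,1\}$ is public. Treat with probability $(1+\eta\tau\Delta)/2$.
- **Read $W$** (two stages), where $W$ is a sign determined by the notes. At the first stage, knowing that the observation will be $z$, treat with probability $(1+\eta Wz)/2$. At the second, with the same $W$ and $z$, treat with probability $(1-\eta Wz)/2$.

The stages of a tilt or a reading are called *active*. If treatment is withheld at an active stage, the doctor tosses for ever afterwards. The action at a toss does not affect the notes.

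**Lemma 5.1.** *Under $o$, conditionally on the history and the current action:*

1. *At a toss, the observation is fair and $\beta$ is unchanged.*
2. *At a tilt, the observation is fair. If treatment is given, $\beta$ is reweighted by $1+\eta\tau\Delta$.*
3. *In a reading, the first observation has mean $\eta\,\mathrm E_\beta W$ if treatment is given, and the opposite mean if not. The second is fair. If treatment is given at both stages, $\beta$ ends as it began.*

*Proof.* The sign $Z_i$ is independent of the history and the notes. Only at the first stage of a reading does the action depend on it. There, the probability of treatment together with $Z_i=z$ is $(1+\eta z\,\mathrm E_\beta W)/4$, which gives the stated means.

The claims about $\beta$ follow from Bayes's theorem. In a reading, the two treatments together have likelihood $(1-\eta^2)/4$, whatever the value of $W$. $\square$

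So the $G$-law of "always treat" can take noisy samples of a hidden sign without changing that sign's conditional distribution. This resembles the non-collapsing measurements of Aaronson et al. (2016).

### 5.3 The construction

We store unbounded integers as small biases in random signs, in the manner of Turakainen (1969). We amplify a tiny bias by repeated trials, as in Freivalds (1981).

The private notes are signs $R_0,R_1,R_2,\tau$. The sign $\tau$ is initially fair and never changes. Time is divided into *rounds* of seven stages, and rounds are grouped into *runs*. The public notes hold the position in the round, that round's observations, the current instruction and a sign $\Sigma$.

A run starts at the first instruction of $\mathcal C$, with $\Sigma=R_0=1$ and with $R_1,R_2$ fresh fair signs. A round proceeds as follows.

- *Stages 1 and 2.* Toss twice, obtaining observations $b$ and $c$.
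- *Stages 3 and 4.* Read $cW$, where $W$ is given by the table. Let $s$ be $c$ times the first observation, and let $d$ be the second.
- *Update.* Multiply $\Sigma$ by $s$ and move to the next instruction. For $j=1,2$, the blind execution replaces $X_j$ by $\rho_jX_j+\delta_j$, with $\rho_j\in\{0,1\}$ and $\delta_j\in\{-1,0,1\}$. Draw the new $R_j$ with conditional mean $(\rho_jR_j+\delta_jR_0)/2$, and the new $R_0$ with conditional mean $R_0/2$.
- *Stage 5.* Tilt by $\Delta=\Sigma$ if "halt" has been reached, and by $\Delta=0$ otherwise.
- *Stages 6 and 7.* Read $\tau$. Then start a new run if "halt" has been reached or $d=-1$.

The integers $X_1,X_2$ are not stored. This is therefore a binary homogeneous model with rational tables and $O(|\mathcal C|)$ hidden states. All its treatment probabilities lie between $(1-\eta)/2$ and $(1+\eta)/2$.

**Theorem 5.2.** *In this model $\mathrm E(Y;e)=0$ for every strategy and horizon.*

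1. *If $\mathcal C$ does not halt, $G$-recursion is valid for every static strategy at every horizon.*
2. *If $\mathcal C$ halts at step $T$, it is valid for every static strategy at horizons $N<7T-1$, and fails for "always treat" at $N=7T-1$. Moreover, along the horizons $N=7j-1$, the value it returns for $\mathrm E(Y)$ under "always treat" tends to $\eta$.*

*Proof.* We first work under the $G$-law of "always treat". Let $\tanh\kappa=\eta$, and let $S$ be the sum of all the $\Delta$'s so far. We claim that, at the start of the $t$th round of a run, $\tau$ is independent of $(R_0,R_1,R_2)$ under $\beta$, and
$$
\mathrm E_\beta R_0=2^{1-t},\qquad \mathrm E_\beta R_j=2^{1-t}X_j\ \ (j=1,2),\qquad \mathrm E_\beta\tau=\tanh(\kappa S). \tag{5}
$$
Here $X_1,X_2$ come from the blind execution driven by the $b$'s of the current run.

The claim follows by induction. Tosses and readings leave $\beta$ unchanged. Updates and restarts act only on the $R$'s, and produce the stated means. A tilt acts only on $\tau$, and as a function of $\tau$ its likelihood $1+\eta\tau\Delta$ is proportional to $\exp(\kappa\tau\Delta)$.

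By Lemma 5.1 and (5), each of $b,c,d$ is fair given its past, and $s$ has conditional mean $\eta2^{1-t}v_t$. These probabilities involve only the current run. Call the last $\Delta$ of a run its *score*. The pairs (length, score) for successive runs are then independent and identically distributed, and the lengths are almost surely finite.

Within a run, the $s$'s are independent given the $b$'s and $d$'s. Consequently
$$
\mathrm E\{\text{score}\times1(\text{length}=t)\}
=2^{-(t-1)}\,2^{-t}\Big(\prod_{i=1}^t\eta2^{1-i}\Big)J_t. \tag{6}
$$
The first two factors are the probabilities of $d_1=\cdots=d_{t-1}=1$ and of a given $(b_1,\ldots,b_t)$. Since the score lies in $\{-1,0,1\}$, it is symmetric given length $t$ whenever $J_t=0$.

Now consider the observations. Those at stages 1, 2, 4, 5 and 7 of a round are fair. That at stage 3 has conditional mean $c\eta2^{1-t}v_t$, and so is fair after averaging over $c$. Stage 6 of round $j$ corresponds to horizon $7j-1$, and its observation has mean
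$$
\mu_j=\eta\,\mathrm E\tanh(\kappa S_j),
$$
where $S_j$ is the total score of the runs ending in rounds $1,\ldots,j$.

Suppose $J_t=0$ for all $t\le j$. Given the run lengths, $S_j$ is then a sum of independent symmetric variables, so $\mu_j=0$. By (4), this covers every $j$ if $\mathcal C$ does not halt, and every $j<T$ if it halts at step $T$.

In the halting case, the only contribution to $\mu_T$ comes from the event that the first run has length $T$, and it is positive by (6). The mean score is also positive. The strong law gives $S_j\to\infty$ almost surely, and hence $\mu_j\to\eta$.

Finally take any static strategy and any horizon $N$. If it withholds treatment at an active stage before $N$, then $Y$ is fair under its $G$-law. Otherwise, by Lemma 5.1, the mean of $Y$ under its $G$-law equals, up to sign, that for "always treat". $\square$

Since $\eta$ may be close to 1, $G$-recursion can come to report as almost certain an event whose probability is $1/2$.

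**Corollary 5.3.** *For binary models, consider validity either for "always treat" or for all static strategies.*

1. *The models with rational tables for which it holds at all horizons do not form a recursively enumerable set. In particular, the property is undecidable.*
2. *Its least test horizon $H(n)$, over models with at most $n$ hidden states, is finite. For every computable $f$, $H(n)>f(n)$ for all large $n$.*

*Proof.* The non-halting machines are not recursively enumerable, which gives part 1. Finiteness is Theorem 3.1.

We may take $f$ increasing. Put $F(j)=f((j+1)^2)+1$. By Minsky (1961), some two-counter machine turns the counter contents $(2^j,0)$ into $(2^{F(j)},0)$. Precede it by $O(j)$ instructions that produce $2^j$ by doubling, and follow it by instructions that empty the counters. The resulting machine halts after at least $F(j)$ steps.

Take $j=\lfloor\sqrt n\rfloor$. For large $n$ the associated model has at most $n$ states, and Theorem 5.2 gives $H(n)\ge F(j)>f(n)$. $\square$

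Thus every effective list of verifiable sufficient conditions misses some model in which $G$-recursion is always right.

## 6 Strategies with bounded memory

A dynamic strategy can spoil the cancellation in §5 by withholding treatment after selected observations. One might also expose the error by comparing several observations jointly. We show that no fixed amount of either restores decidability.

Call $G$-recursion *$k$-valid* at horizon $N$ if every set of at most $k$ of $L_1,\ldots,L_{N+1}$ has the same joint distribution under the $G$-law and the true law. We shall hide each sign in a block of observations, using a polynomial identity for matrices (compare Amitsur and Levitzki, 1950).

**Lemma 6.1.** *Given $r$ and $k$, there are an integer $\lambda$ and a non-zero function $\omega:\{\pm1\}^\lambda\to\{-1,0,1\}$ such that*
$$
\sum_z\omega(z)\chi(z)P_{z_1}\cdots P_{z_\lambda}=0 \tag{7}
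$$
*for all $r\times r$ matrices $P_+,P_-$ and every indicator $\chi$ of an event fixing at most $k$ coordinates of $z$.*

*Proof.* For a set $B$ of blocks, regard the entries of $\sum_{z\in B}\chi(z)P_{z_1}\cdots P_{z_\lambda}$ as polynomials of degree $\lambda$ in $2r^2$ variables. Over all entries and all $\chi$, the number of coefficients is polynomial in $\lambda$. Each is an integer between 0 and $(2r)^\lambda$.

There are $2^{2^\lambda}$ sets $B$. So for large $\lambda$ two different sets give the same coefficients. Let $\omega$ be the difference of their indicators. $\square$

Taking identity matrices and $\chi=1$ shows that $\sum_z\omega(z)=0$.

**Theorem 6.2.** *For any fixed $r,k\ge1$, both conclusions of Corollary 5.3 hold for the property that $G$-recursion is $k$-valid for all strategies with memory $r$.*

*Proof.* We modify the model so that the hidden state holds the next $\lambda+1$ observations. There is a single run and no tilting. Round $t$ has three parts.

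(a) Toss $\lambda$ times, and let $b_t$ be the value of $\omega$ on this block of observations.

(b) Take one active stage, then $\lambda$ tosses, then another active stage. Let $s_t$ be the value of $\omega$ on the block of tosses, which the doctor knows in advance. The two active stages have treatment probabilities $(1+\eta Ws_t)/2$ and $(1-\eta Ws_t)/2$.

(c) Update as before. If "halt" has been reached, read $\Sigma$ and then toss for ever. Otherwise toss twice.

The doctor also switches to tossing for ever once a block with value 0 has been observed, or treatment has been withheld at an active stage. The partition of time into rounds and blocks continues regardless. For fixed $r,k$ there are $O(|\mathcal C|)$ states.

Since $\omega$ sums to zero, the proof of Lemma 5.1 shows that the observations in (b) have $G$-density $1\pm\eta s_t\,\mathrm E_\beta W$ relative to the uniform distribution. The sign is $+$ when the first active stage is treated. The two treatments together have likelihood $(1-\eta^2s_t^2)/4$, so they leave $\beta$ unchanged. The first two equations of (5) therefore still hold.

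Fix a strategy $e$ with memory $r$, and consider finitely many complete rounds. Let $Y_t$ be the first observation in part (c) of round $t$. The likelihood ratio $\Lambda$ of the $G$-law to the true law is the product of:

- a factor $1\pm\eta2^{1-t}v_ts_t$ for each round in which (b) is begun;
- a factor $1\pm\eta Y_ts_1\cdots s_t$ if $\Sigma$ is read in round $t$.

Choose at most $k$ observation times. Let $\mathcal F$ record those observations, all actions and observations outside the blocks, and the value of $|\omega|$ on each block.

Under the true law, a stage within a block with observation $z$ acts on the strategy's memory by an $r\times r$ matrix $P_z$, once its action is summed out. So the joint probability of a value of $\mathcal F$ and of specified block values is a matrix product. A block with value $u$ contributes
$$
\sum_{z:\,\omega(z)=u}\chi(z)P_{z_1}\cdots P_{z_\lambda},
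$$
which by (7) is the same for $u=1$ and $u=-1$. Hence, given $\mathcal F$, the non-zero block values are independent fair signs.

Let $E_t\in\mathcal F$ be the event that, in rounds $1,\ldots,t$, all blocks have non-zero value and treatment is given at the first and last stages of (b). Then $\Sigma$ is read in round $t$ exactly when $E_t$ occurs and $(b_1,\ldots,b_t)$ first reaches "halt" at step $t$.

Average $\Lambda$ over the signs of the $s$'s. The result is 1 if $\Sigma$ is not read, and $1\pm\eta Y_t\prod_{i\le t}\eta2^{1-i}v_i$ if it is read in round $t$. Averaging next over the $b$'s gives
$$
\mathrm E(\Lambda\mid\mathcal F;e)=1+\sum_t\pm\,\gamma_tJ_t\,Y_t\,1(E_t), \tag{8}
$$
where $\gamma_t=\eta2^{-t}\prod_{i\le t}\eta2^{1-i}>0$. The sign is $+$ when the action preceding $Y_t$ is "treat".

As long as $\mathcal C$ has not halted, (8) equals 1. The two laws then agree on $\mathcal F$, and hence on the chosen observations. If $\mathcal C$ halts at step $T$ and $e$ is "always treat", then (8) gives $Y_T$ the mean $\gamma_TJ_T\,p(E_T;e)>0$ under the $G$-law. The proof of Corollary 5.3 now applies. $\square$

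## 7 Unrestricted strategies

Dawid and Didelez (2008) show, under some graphical assumptions, that their general check reduces to simple stability when strategies may use the whole history. For individual models there is no such reduction.

**Example 7.1.** Code the actions as signs, and let $L_1$ and a hidden $W$ be independent fair signs. Under $o$, let $A_1=W$ with probability $3/4$. Put $L_2=L_1A_1W$, and let all later observations and observational actions be fair.

Given $(L_1,A_1)$, the mean of $L_2$ is $L_1/2$ under $o$ and 0 under any strategy. So stability and the hybrid condition both fail. But the error averages out over $L_1$, and $G$-recursion is valid for every strategy at every horizon. $\square$

The following theorem therefore needs a different argument from those of §4.

**Theorem 7.1.** *From the sizes of the three state spaces one can compute a test horizon for the property that $G$-recursion is valid for all strategies. In particular, for rational tables it is decidable whether this property holds at all horizons.*

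The $G$-law differs from the observational law through repeated division by treatment probabilities. These sum to 1 over the available actions, so they cannot all be small, in any algebraic sense of "small". When the error is the same for every strategy, we may calculate it using a strategy that avoids the small divisors. This confines the errors to a finite-dimensional space.

### 7.1 The error recursion

For possible $h$, let $\xi_h$ be the multiple of $x_h$ with $\xi_h\mathbf 1=g(h)$. A *configuration* is a triple $\zeta=(\xi,y,l)$, where $\xi,y$ are non-zero non-negative vectors with the same support. Its *type* consists of that support and $l$. A possible history $h$ ending in $l$ gives the *reachable* configuration $\zeta_h=(\xi_h,y_h,l)$.

Put $\pi_a(\xi)=\xi D_a\mathbf 1/\xi\mathbf 1$, and define
$$
T_{al}\zeta=\left(\frac{\xi D_aM_{al}}{\pi_a(\xi)},\ yM_{al},\ l\right)\qquad\text{when }yM_{al}\ne0. \tag{9}
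$$
Then $\zeta_{hal}=T_{al}\zeta_h$. Whether $T_{al}\zeta$ is defined, and its type if so, depend only on $a$, $l$ and the type of $\zeta$.

Write $(Q_af)(\zeta)=\sum_lf(T_{al}\zeta)$, omitting undefined terms. Fix an action $a_0$, and define vector-valued functions
$$
f_0(\xi,y,l)=(\xi\mathbf 1-y\mathbf 1)\,\varepsilon_l,\qquad f_{t+1}=Q_{a_0}f_t.
$$
The error in the distribution of $Y$ at horizon $N$ is $\sum_hw_e(h)f_0(\zeta_h)$, summed over possible histories of length $N+1$.

A *plan* of depth $t$ is a non-randomized rule for the next $t$ actions. For a plan $e$, let $f^e(\zeta)$ be the sum of $f_0$ over all the $t$-stage continuations of $\zeta$ that follow $e$.

**Lemma 7.2.** *Validity at all horizons for all strategies is equivalent to the same property for all non-randomized strategies, and also to*
$$
\sum_{l\ \mathrm{possible}}f_t(\zeta_l)=0\qquad(t\ge0), \tag{10}
$$
$$
Q_af_t=f_{t+1}\ \text{ at every reachable configuration}\qquad(t\ge0,\ \text{all }a). \tag{11}
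$$
*Under (11), $f^e=f_t$ at reachable configurations for every plan $e$ of depth $t$.*

*Proof.* Under (11), summing out the stages from the last gives $f^e=f_t$. In the same way, it reduces the error of any strategy at horizon $N$ to $\sum_lf_N(\zeta_l)$, which vanishes by (10).

Conversely, assume validity for non-randomized strategies. The constant strategy $a_0$ gives (10). Take two strategies that both prescribe the actions in $h$, and that differ only at $h$ and its continuations. Both have error zero, so $f^e(\zeta_h)$ is the same for all plans $e$ of a given depth. Comparing "$a$, then always $a_0$" with "always $a_0$" gives (11). $\square$

### 7.2 A linear recurrence

**Lemma 7.3.** *If (11) holds, there are an integer $d$ and constants $c_t$ such that*
$$
f_d=\sum_{t<d}c_tf_t \tag{12}
$$
*at every reachable configuration.*

*Proof.* For each type, form the Zariski closure of the reachable pairs $(\xi,y)$ of that type. Let $\Gamma$ be one of its irreducible components, and let $\mathbb K$ be the field of rational functions on $\Gamma$. The reachable points in $\Gamma$ are dense in it.

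Every denominator arising in an iteration of (9) is positive at these points. So the formulae for $f_t$ and $f^e$ define vectors over $\mathbb K$. A linear relation between them holds over $\mathbb K$ exactly when it holds at the reachable points of $\Gamma$. In particular, $f^e=f_t$ over $\mathbb K$ for every plan of depth $t$.

Let $\nu$ be any valuation of $\mathbb K$ that is trivial on constants. Let $\mu$ be the least value of $\nu$ on the $2n$ coordinates of $(\xi,y)$. We build a plan one stage at a time. At each continuation, the elements $\pi_a\in\mathbb K$ sum to 1, so
$$
\min_a\nu(\pi_a)\le\nu(1)=0.
$$
Choose an action with $\nu(\pi_a)\le0$.

The map (9) takes linear combinations with constant coefficients and divides by this $\pi_a$. It therefore keeps the valuation of every coordinate at least $\mu$. Hence each component of $f^e=f_t$ has valuation at least $\mu$.

The plan depended on $\nu$, but the conclusion about $f_t$ holds for every $\nu$ and $t$. By Lemma A.2, the $f_t$ span a finite-dimensional space on $\Gamma$. There are finitely many types and components, so the same is true on all reachable configurations together. The first linear dependence gives (12). $\square$

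### 7.3 Finding the horizon

We finish with an invariant-set argument of the kind used for polynomial automata (Benedikt et al., 2017). A *certificate* for a model consists of an integer $d$, constants $c_t$ and a semialgebraic set $I$ of configurations, such that:

1. $I$ contains the initial configurations and is closed under every $T_{al}$, where defined;
2. (12) holds throughout $I$;
3. for each $t<d$, (10) holds, and $Q_af_t=f_{t+1}$ throughout $I$ for every $a$.

**Lemma 7.4.** *A model satisfies (10) and (11) if and only if it has a certificate.*

*Proof.* Given a certificate, each $Q_a$ preserves identities on $I$, by condition 1. Applying $Q_{a_0}$ repeatedly to (12) shows that every $f_t$ is, on $I$, a linear combination of $f_0,\ldots,f_{d-1}$. By linearity, condition 3 then gives (10) and $Q_af_t=Q_{a_0}f_t$ on $I$, for all $t$.

Conversely, take $d$ and the $c_t$ from Lemma 7.3. Let $I$ consist of the configurations that lie in the Zariski closure of the reachable configurations of their own type. Our denominators do not vanish at any configuration, so the required identities extend from the reachable configurations to $I$.

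For closure under $T_{al}$, let $F$ be a polynomial vanishing on the reachable configurations of the target type. Then $F\circ T_{al}$ vanishes on the reachable configurations of the source type. This identity extends to $I$ in the same way. $\square$

*Proof of Theorem 7.1.* Fix the state spaces, and write $\theta$ for the table entries. Let $\Phi_N(\theta)$ say that $\theta$ is a model for which $G$-recursion is valid, at horizons up to $N$, for all non-randomized strategies. Only finitely many strategies are involved, so this is a first-order formula in the language of ordered fields.

List effectively all formulae that define sets of configurations using additional parameters. Let $\Psi_j(\theta)$ say that there is a certificate with $d\le j$, whose set $I$ is defined by one of the first $j$ formulae for some parameter values. This is also first-order.

The proofs of Lemmas 7.2–7.4 are algebraic, and hold with any real closed field in place of $\mathbb R$. So in every such field, a $\theta$ satisfying all the $\Phi_N$ satisfies some $\Psi_j$. By the compactness theorem there are $N$ and $j$ for which
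$$
\forall\theta\ \{\Phi_N(\theta)\Rightarrow\Psi_j(\theta)\}
$$
holds in all real closed fields.

The theory of these fields is decidable (Tarski, 1951), so such a pair can be found by search. By Lemmas 7.4 and 7.2, this $N$ is a test horizon. $\square$

## 8 Discussion

### 8.1 Checking trajectories and checking consequences

Suppose that a $G$-computation analysis of "always treat" is compared with the exact results of following that strategy. Agreement of the whole distribution of trajectories for $n^2$ stages guarantees agreement for ever. Agreement of the response distribution at each visit, or at each $k$ visits jointly, gives that guarantee only after a time with no computable bound in $n$.

These statements concern when a discrepancy must first appear. They do not say that a short trial is uninformative: the true law under "always treat" is determined, among $n$-state laws, by its first $2n$ observations (Paz, 1971). The difficulty lies with the $G$-law, which need not have any finite hidden state.

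### 8.2 Scope

The models of §§5 and 6 are artificial. They rely on exact cancellation and on a hidden state that does not forget its past, and they do not suggest that long-delayed failure is typical. Their role is to show that a usable general theory must settle for sufficient conditions, such as those of DD, or must restrict the models or strengthen the requirement.

### 8.3 Open questions

Theorem 7.1 gives no explicit bound, and we do not know whether its test horizon is polynomial in $n$. We also do not know the best constant in Theorem 4.1, which for binary models and $r=1$ lies asymptotically between $1/4$ and 1.

## Appendix A: Two algebraic lemmas

The first lemma represents a counter by an exponent, which is raised by multiplication and lowered by differentiation. This is the familiar generating-function representation of creation and annihilation (see, for example, Doi, 1976).

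**Lemma A.1.** *Property (4) holds.*

*Proof.* Let $F_{t,q}(z_1,z_2)$ be the sum of $v_1\cdots v_t\,z_1^{X_1}z_2^{X_2}$ over the blind executions of $t$ steps that end at instruction $q$. Executions stop on reaching "halt". From the table, $F_{t,q}$ contributes at the next step:

- $(z_j-1)F_{t,q}$ to $F_{t+1,q'}$, if $q$ is an *add*;
- $F_{t,q}|_{z_j=1}$ to $F_{t+1,q'}$ and $\partial F_{t,q}/\partial z_j$ to $F_{t+1,q''}$, if $q$ is a *test*.

Suppose that after $t$ steps the actual machine is at $q$ with counters $(k_1,k_2)$. We claim that
$$
F_{t,q}=C_t(z_1-1)^{k_1}(z_2-1)^{k_2}\quad\text{with }C_t>0,
$$
and that $F_{t,\cdot}$ vanishes at every other instruction.

This holds for $t=0$ and is preserved by an *add*. At a *test* with $k_j=0$, substitution leaves the polynomial unchanged and differentiation gives zero. With $k_j>0$, substitution gives zero, while differentiation lowers the exponent by 1 and multiplies $C_t$ by $k_j$. This proves the claim. After the machine has halted, every $F_{t,q}$ is zero.

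Finally, $J_t=F_{t,\mathrm{halt}}(1,1)$. Since the machine halts with empty counters, this is $C_t$ at the halting step and zero at every other step. $\square$

The second lemma is a standard finiteness fact, proved here for completeness. Valuations may take values in any ordered abelian group, with $\nu(0)=\infty$.

**Lemma A.2.** *Let $\mathbb K=\mathbb F(z_1,\ldots,z_m)$ be a finitely generated field extension, and put $z_0=1$. Let $V$ be the set of $f\in\mathbb K$ such that $\nu(f)\ge\min_{0\le j\le m}\nu(z_j)$ for every valuation $\nu$ trivial on $\mathbb F$. Then $V$ is finite-dimensional over $\mathbb F$.*

*Proof.* Let $X$ be an indeterminate and put $B=\mathbb F[z_0X,\ldots,z_mX]$. Its field of fractions is $\mathbb K(X)$. Any valuation of $\mathbb K(X)$ that is non-negative on $B$ is trivial on $\mathbb F$. For $f\in V$ it therefore satisfies $\nu(fX)\ge\min_j\nu(z_jX)\ge0$.

The integral closure of a domain is the intersection of the valuation rings containing it (Atiyah and Macdonald, 1969, Corollary 5.22). So $VX$ lies in the integral closure of $B$. By Noether's theorem, the integral closure of a finitely generated domain over a field is a finite module over that domain (Eisenbud, 1995, Corollary 13.13).

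As $B$ is Noetherian, the submodule generated by $VX$ is generated by finitely many elements $g_1X,\ldots,g_sX$ with $g_i\in V$. Thus any $f\in V$ equals $\sum_ib_ig_i$ with $b_i\in B\subseteq\mathbb K[X]$. The constant term of each $b_i$ lies in $\mathbb F$. Setting $X=0$ expresses $f$ as an $\mathbb F$-linear combination of the $g_i$. $\square$
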